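\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{The Minimax Policy Regret of Self-Play in Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy regret compares a player with a fixed action after accounting for how
the opponents would have reacted to that action. We determine how small it can
be when all players are learning and each knows only their own utility
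function. In $n$-player games with $T$ rounds, the minimax $m$-memory policy
regret per round is $\max\{m/T-1/n,0\}$, in the limit of long horizons and large
action sets. Sublinear policy regret is therefore possible up to memory $T/n$
and no further. With unbounded memory the value is $1-1/n$, whether the
comparators are fixed actions or arbitrary strategies. These are cases of one
exact formula, which covers every class of games defined by bounds on the
influence of groups of players, including graphical and Lipschitz games. The
formula shows that no dynamics improve on dividing time among
\emph{hierarchies}, in which each player adapts only to those ranked earlier.
The lower bound is built from secret sharing and message authentication. We also
show that learners with no external regret can have no policy regret throughout
such a class if and only if $m=o(T)$ or the influence graph is acyclic.
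\end{abstract}

\section{Introduction}

In a repeated game, a player's actions determine both the present utility and
the future behavior of the other players. External regret measures only the
first effect, since it evaluates an alternative action against the moves that
the opponents actually made. \emph{Policy regret}, introduced by \citet{adt},
measures both. If $U_t(a_1,\dots,a_t)$ is the expected utility in round $t$ of a
player who has chosen $a_1,\dots,a_t$, with the reactions of the opponents
included, then the policy regret after $T$ rounds is
\begin{equation}\label{eq:policy}
\max_{b}\ \sum_{t=1}^T U_t(b,\dots,b)-\E\Big[\text{total utility received}\Big].
\end{equation}
No algorithm keeps this quantity sublinear against all opponents.

\citet{admm} proposed that the outlook is better when the opponent is another
learner with a utility function of their own. They considered a truncated
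benchmark, in which only the last $m$ actions before each round are replaced.
For two players using multiplicative weights or Exp3, they proved that this
$m$-memory policy regret is $O(m\sqrt T)$, and hence sublinear when
$m=o(\sqrt T)$. Their concluding questions concern more than two players,
growing memory, and comparators richer than a fixed action.

Their bound applies when the deviation is too short for the opponent to learn
from it. The benchmark in~\eqref{eq:policy} corresponds to $m=T$, where the
opponent learns from the deviation throughout. This leaves the basic problem
open. Suppose that we may design the algorithms of all the players, subject only
to the usual requirement that nobody is given another player's utility function.
How small can the policy regret be?

We solve this problem for every number of players and every memory. In
unrestricted $n$-player games, the best guarantee per round is
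\[
\max\Big\{\frac mT-\frac1n,\ 0\Big\},
\]
as the horizon and then the number of actions grow. Two players can thus have
sublinear policy regret up to memory $T/2$. At $m=T$, however, some player has
regret $(1-1/n)T$ in the worst case. This is the guarantee obtained by letting
the players take turns at best responding while everyone else stands still.

Our main result, Theorem~\ref{thm:main}, also shows how the answer depends on
the structure of the game. Fix any bounds on how much each group of players can
affect each other player. Given an ordering of the players, call the influence
on $i$ of those who come after $i$ the \emph{exposure} of $i$. Draw an ordering
at random, and charge each player for the lowest $m/T$ fraction of the
distribution of their exposure. We show that these charges are attainable as
policy regrets, and that all dynamics are dominated by some random ordering. In
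particular, the largest memory at which policy regret can be sublinear is $T$
divided by the fractional dichromatic number of the influence graph.

Two further results complete the picture. At $m=T$, the optimal guarantee
extends from fixed actions to all strategies at no cost
(Theorem~\ref{thm:all}), so the formula also says how close learning algorithms
can come to being in equilibrium with each other. If the algorithms must in
addition have no external regret against arbitrary opponents, then a single
cycle of influence reduces the attainable memory to $o(T)$, and this range is
attained (Theorem~\ref{thm:external}).

\section{Related work}

Against adversaries with bounded memory, \citet{adt} obtained policy regret
$O(T^{2/3})$ under bandit feedback. \citet{ddkp} showed that the exponent is
optimal, using switching costs, and \citet{gan} determined the logarithmic factor
for that problem. \citet{arora26} treats partially observable Markov games.
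Impossibility results for unrestricted reactive opponents were given by
\citet{sz} and \citet{lo}. In these works the opponent is chosen adversarially.
In ours, all the algorithms are designed together, and only the game is
adversarial.

Other counterfactual benchmarks include response regret \citep{zinkevich} and
deviation regret \citep{eswb}, which start the deviation from the realized
history. \citet{loyz} allow history-dependent comparators and obtain guarantees
when the players' behavior rules have exponentially decaying memory. Their
benchmark holds the opponents' sequence of rules fixed. We use the definition of
\citet{admm}, in which the opponents' learning algorithms are run on the
counterfactual history.

Our information model is that of uncoupled dynamics \citep{hm}. The closest
negative results concern exact equilibria. \citet{bt} showed that learning
algorithms in equilibrium with each other need not exist when the opponent's
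utilities are unobserved. \citet{hl} and \citet{hlt} characterized the related
belief-free equilibria, which can also fail to exist. The deviations in those
works are arbitrary strategies, including the imitation of another type. Our
lower bound uses only fixed actions and determines the exact size of the
failure. That a committed player can exploit a learner is a theme of \citet{fl}
and \citet{dss}, and it underlies Theorem~\ref{thm:external}(a).

Several ingredients are borrowed. Announcing utilities through play is standard
\citep{hmansour}, as is enforcing a schedule by punishment. Taking turns at best
responding resembles the $1/2$- and $(1-1/n)$-approximate Nash equilibria of
\citet{dmp} and \citet{hrs}; \citet{gp} showed that $1/2$ is optimal for one-way
communication. The form of our characterization recalls the random dictatorship
theorem of \citet{gibbard}. The lower bound uses secret sharing \citep{shamir}
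and universal hashing \citep{cw}, in the spirit of the information checking of
\citet{rb}. Proposition~\ref{prop:hedge} adapts the use of differential privacy
in large games by \citet{kpru}, together with the privacy of sampled
multiplicative weights \citep{hru}.

\section{Policy regret among learning players}\label{sec:model}

\paragraph{Game definition:}
There are $n\ge2$ players, each with the action set $\cA=\{0,\dots,k-1\}$, where
$k\ge2$. A game is a tuple $u=(u_1,\dots,u_n)$ of utility functions
$u_i:\cA^n\to[0,1]$. It is played for $T$ rounds with simultaneous moves, and
$a_t\in\cA^n$ denotes the action profile in round $t$.

\paragraph{Algorithms of the players:}
In \emph{uncoupled dynamics}, the action of player $i$ in round $t$ is a function
of $u_i$, the past profiles $a_1,\dots,a_{t-1}$, and a random seed $\omega$ whose
law does not depend on the game. The seed may be shared. The functions may differ
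between players and may depend on the horizon, the memory and the class of games.
There is no computational restriction. Algorithms with full information or
bandit feedback are special cases.

The following is the definition of \citet{admm}, written for $n$ players.

\begin{definition}
Let $1\le m\le T$. For a player $i$, an action $b$ and a round $t$, let
$a_t^{i,b}$ be the profile played in round $t$ when $i$ switches to the fixed
action $b$ in round $\max\{1,t-m+1\}$ and all other players keep following their
algorithms. The \emph{$m$-memory policy regret} of $i$ is
\[
P_i^m=\max_{b\in\cA}\ \sum_{t=1}^T\E\big[u_i(a_t^{i,b})-u_i(a_t)\big].
\]
\end{definition}

Thus $P_i^T$ is the policy regret~\eqref{eq:policy} and $P_i^1$ is external
regret. Throughout, the maximum in external regret is taken outside the
expectation. We describe classes of games by how much the players can affect one
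another.

\begin{definition}
An \emph{influence profile} $c$ gives each player $i$ a monotone, subadditive
function $c_i$ from subsets of $[n]\setminus\{i\}$ to $[0,1]$, with
$c_i(\emptyset)=0$. The class $\cG(c,k)$ consists of the games with $k$ actions in
which
\[
|u_i(a)-u_i(a')|\le c_i(L)\quad\text{whenever $a$ and $a'$ differ only on }
L\subseteq[n]\setminus\{i\}.
\]
The \emph{influence graph} $G$ has an arc $j\to i$ whenever $c_i(\{j\})>0$.
\end{definition}

The conditions on $c_i$ lose no generality, because the largest change that $L$
can cause in $u_i$, over any family of games, is monotone and subadditive in $L$.
Unrestricted games have $c_i(L)=\ind{L\ne\emptyset}$. Graphical games
\citep{kls} on a directed graph have $c_i(L)=1$ if $L$ contains an in-neighbor of
$i$, and $c_i(L)=0$ otherwise. The $\gamma$-Lipschitz games have
$c_i(L)=\min\{1,\gamma|L|\}$.

We first settle when policy regret is compatible with a guarantee on external
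regret. Let $S_i$ be the set of players other than $i$ that can be reached from
$i$ in $G$. Then $c_i(S_i)>0$ exactly when $i$ lies on a directed cycle.

\begin{theorem}\label{thm:external}
Fix an influence profile $c$, and let the players randomize independently.
\begin{enumerate}[(a)]
\item For every player $i$ and $\epsilon\in(0,1)$ there are a game in $\cG(c,2)$
and a constant $C$ with the following property. For all $m\le T$, if each
algorithm has external regret at most $R$ against all opponents, then
\[
P_i^m\ \ge\ m\,c_i(S_i)-\epsilon T-CR .
\]
\item For every $m$ there is a bandit algorithm whose external regret against all
opponents, and whose $m$-memory policy regret when all players use it, are at
most $\sqrt{2mkT\ln k}$. If $G$ is acyclic, both bounds can be replaced by
$\sqrt{2kT\ln k}$.
\end{enumerate}
\end{theorem}

The two regrets can therefore both be sublinear throughout the class if and only
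if $m=o(T)$ or $G$ is acyclic. In unrestricted games, all no external regret
dynamics have worst-case policy regret $(1-o(1))T$ at $m=T$. We now drop the
requirement on external regret and ask what any dynamics can achieve.

\section{Hierarchies}\label{sec:main}

A \emph{hierarchy} is a linear order $\prec$ on the players. Write
$L_i(\prec)=\{j:i\prec j\}$ for the players who come after $i$. Imagine that the
players choose in this order, and that each maximizes their worst-case utility
given the earlier choices. Those before $i$ do not react to $i$, so a deviation
can help $i$ only through the actions of $L_i(\prec)$. Its gain is at most the
\emph{exposure}
\[
e_i(\prec)=c_i\big(L_i(\prec)\big).
\]
The players can share this burden by dividing time among several hierarchies.

\begin{definition}
For a distribution $\mu$ over hierarchies and $\alpha\in(0,1]$, the
\emph{$\alpha$-exposure} of player $i$ is
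\[
\psi_i(\mu,\alpha)=\min\Big\{\sum_{\prec}\nu(\prec)\,e_i(\prec)\ :\
0\le\nu\le\mu,\ \sum_{\prec}\nu(\prec)=\alpha\Big\}.
\]
\end{definition}

Equivalently, $\psi_i(\mu,\alpha)$ is the integral from $0$ to $\alpha$ of the
quantile function of $e_i$ under $\mu$. In particular,
$\psi_i(\mu,1)=\E_\mu[e_i]$.

\subsection{The minimax policy regret}

For $\alpha\in(0,1]$, define the minimax policy regret per round by
\[
V_\alpha(c)=\sup_{k\ge2}\ \limsup_{T\to\infty}\ \frac1T\
\inf_{\text{dynamics}}\ \sup_{u\in\cG(c,k)}\ \max_i\ P_i^{\lceil\alpha T\rceil}.
\]
Our main result determines this value, and also every attainable trade-off
between the players.

\begin{theorem}\label{thm:main}
Fix an influence profile $c$.
\begin{enumerate}[(a)]
\item For all $k,T\ge2$ and every $\mu$, there are deterministic uncoupled
dynamics such that, in every game of $\cG(c,k)$, for every player $i$ and every
$2\le m\le T$,
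\[
P_i^m\ \le\ T\,\psi_i(\mu,m/T)+C\sqrt T .
\]
The constant $C$ depends only on $n$ and $k$.
\item Let $\epsilon\in(0,1)$, $k\ge(3n^2/\epsilon)^{2n^2}$ and $1\le m\le T$. For
all uncoupled dynamics there is a distribution $\mu$ such that, for every player
$i$,
\[
\sup_{u\in\cG(c,k)}P_i^m\ \ge\ T\,\psi_i(\mu,m/T)-\epsilon T .
\]
\end{enumerate}
Consequently,
\[
V_\alpha(c)=\min_{\mu}\ \max_i\ \psi_i(\mu,\alpha).
\]
\end{theorem}

The number of actions in part (b) does not depend on $T$. To evaluate the
formula, call a set of players \emph{acyclic} if it induces no directed cycle in
$G$. Let $\theta(G)$ be the largest $\theta$ such that some random acyclic set
contains each player with probability at least $\theta$. This is the reciprocal
of the fractional dichromatic number of $G$; see \citet{mw}. We write
$x^+=\max\{x,0\}$.

\begin{corollary}\label{cor:examples}
For every influence profile, $V_\alpha(c)=0$ if and only if
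$\alpha\le\theta(G)$. Moreover,
\[
V_\alpha=
\begin{cases}
(\alpha-1/n)^+ & \text{for unrestricted $n$-player games},\\[2pt]
(\alpha-\theta(G))^+ & \text{for graphical games on $G$},\\[2pt]
\int_0^\alpha\min\{1,\gamma\lfloor np\rfloor\}\,dp & \text{for $\gamma$-Lipschitz games}.
\end{cases}
\]
\end{corollary}

For example, the threshold is $T/2$ on a bipartite network with mutual influence
along its edges, and $(1-1/n)T$ on a directed cycle of length $n$. The policy
regret~\eqref{eq:policy} can be sublinear for all action sets only when $G$ is
acyclic. For two players, three $2\times2$ games already force the threshold
$T/2$; see Section~\ref{sec:example} of the supplementary material.

\subsection{Sketch of proof of the main result}

The counterfactuals for the first $m$ rounds all begin in round $1$. In them, the
opponents never hear anything from the deviator's algorithm. Almost all the later
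counterfactuals begin after the players have had time to announce their
utilities.

The upper bound treats the two kinds separately. The players announce their
utilities and then go through the hierarchies in the proportions $\mu$. A player
who switches to a fixed action after the announcement is held to their pure
maximin utility, which is no more than any hierarchy gives them. If a player $i$
announces nothing, the others go through the same hierarchies in increasing order
of $e_i$. This does not require knowledge of $u_i$. In the first $m$ rounds the
deviator then collects only the smallest exposures.

For the lower bound we construct a random game in which each ordered pair $(j,i)$
has a test, depending on $a_j$, $a_i$ and the private type of $i$. The tests have
two properties. First, at every action profile the passed tests form an acyclic
graph. Every outcome is therefore no better than some hierarchy, however much the
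players have learned. Second, each player has a fixed action that passes all of
their tests with high probability, whatever the others do with their pooled
information.

The difficulty is to obtain both properties when a test involves only two
actions and cycles can be long. We give each player a secret token. To pass the
test from $j$, player $i$ must name the token of $j$ and repeat every authentic
token that $j$ names. The test fails if $j$ names the token of $i$. Around a cycle
of passed tests a token would return to its owner, which is impossible. Secret
sharing prevents the opponents from finding the token of a deviator, and
authentication prevents them from forging a token that the deviator would have to
repeat. Truncating the utilities at suitable levels, chosen by a minimax argument,
gives the bound for every $m$.

\subsection{Relation to equilibria of the repeated game}

Policy regret with $m=T$ measures the gain from replacing one's algorithm by a
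fixed action. One may instead allow any replacement, including an algorithm that
pretends to have different utilities. The optimal guarantee is unchanged.

\begin{theorem}\label{thm:all}
For every $\mu$ and $T$ there are deterministic uncoupled dynamics, in which each
action depends only on the player's utility function, the round number and the
previous profile, with the following property. In every game of $\cG(c,k)$, no
strategy of player $i$ gains more than $T\,\E_\mu[e_i]+(n+1)^2$ over following the
dynamics.
\end{theorem}

Together with Theorem~\ref{thm:main}(b), this shows that $V_1(c)$ is the infimum
of the $\epsilon$ for which, at every $k$ and all large $T$, some uncoupled
dynamics form an $\epsilon$-Nash equilibrium of the repeated game, in average
utility, for every game of the class. In unrestricted games,
$\E_\mu[e_i]=1-\mu(i\text{ is last})$. Hence if one player is guaranteed no policy
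regret, every other player has almost the largest possible policy regret in some
game.

It is natural to expect reactions to be negligible when each player has little
influence on any other. Corollary~\ref{cor:examples} shows that this is false in
general: for $\gamma=1/(n-1)$ it gives $V_1=1/2$ for every $n$. The expectation is
correct when the action sets are not too large.

\begin{proposition}\label{prop:hedge}
Let $0<\gamma\sqrt n\le1$ and $T_0=\lceil(\gamma\sqrt n)^{-2/3}\rceil$. Suppose that
all players of a $\gamma$-Lipschitz game independently run multiplicative weights
with step size $\sqrt{8\ln k/T_0}$, restarted every $T_0$ rounds. Then
\[
P_i^T\le3(\gamma\sqrt n)^{1/3}\sqrt{\ln k}\;T+T_0 .
\]
\end{proposition}

For $\gamma=1/(n-1)$, the long-run policy regret per round thus tends to zero when
$\ln k=o(n^{1/3})$. For all dynamics, its worst case is at least $1/2-\epsilon$
once $\ln k\ge2n^2\ln(3n^2/\epsilon)$. So the number of actions in
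Theorem~\ref{thm:main}(b) must be exponential in a power of $n$.

\section{Discussion}

Learners who react to one another cannot all be protected against those
reactions, and a random hierarchy is the best way to allocate the protection.
For $m<T$, the optimal dynamics make use of a feature of the definition: gains
from deviating in round $1$ are offset by punishments for deviating later. No
such offset exists at $m=T$, and the dynamics of Theorem~\ref{thm:all} use neither
announcements nor punishments.

Three questions remain. Our formula is exact in the limit of large action sets,
and we do not know the value for a fixed $k$. The matching upper bounds assume
that players know their own utilities and observe actions, so the value under
bandit feedback may be larger. Finally, classes such as potential games are
defined by relations between the utilities of different players. Influence
profiles do not capture these relations, and such classes may allow smaller
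policy regret.

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proofs of results from Section~\ref{sec:model}}

\begin{proof}[Proof of Theorem~\ref{thm:external}]
(a) If $S_i$ is empty, take a constant game. Otherwise choose a directed tree in
$G$ that is rooted at $i$ and spans $S_i\cup\{i\}$. Let $p(j)$ be the parent of $j$,
let $\eta=\min_{j\in S_i}c_j(\{p(j)\})>0$, and let $\delta=\epsilon/(n^2+2)$. Define
\begin{align*}
u_i(a)&=\delta\,\ind{a_i=0}+(1-\delta)\,c_i(\{j\in S_i:a_j=1\}),\\
u_j(a)&=\eta\,\big(\delta\,\ind{a_j=0}+\ind{a_j=a_{p(j)}=1}\big)\qquad(j\in S_i),
\end{align*}
and give the remaining players utility $0$. By monotonicity and subadditivity,
this game belongs to $\cG(c,2)$.

Let $N_j$ be the expected number of rounds in which $j$ plays $1$ when nobody
deviates. The regret bounds against action $0$ give $\delta N_i\le R$ and
$\delta N_j\le N_{p(j)}+R/\eta$ for $j\in S_i$. Induction along the tree gives
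$\sum_{j\in S_i}N_j\le C'R$, where $C'$ depends only on $n,\delta,\eta$. So the
expected total utility of $i$ is at most $\delta T+C'R$.

Now let $i$ play $1$ in all $T$ rounds, and let $M_j$ be the expected number of
rounds in which $j$ plays $0$. Then $M_i=0$. For $j\in S_i$, action $1$ has expected
total utility $\eta(T-M_{p(j)})$ against the realized play, while $j$ receives at
most $\eta(\delta T+T-M_j)$. Hence $M_j\le M_{p(j)}+\delta T+R/\eta$, and
$\sum_{j\in S_i}M_j\le n^2(\delta T+R/\eta)$. The first $m$ profiles of this run are
$a_1^{i,1},\dots,a_m^{i,1}$. The later counterfactual utilities are nonnegative, so
\[
P_i^m\ge(1-\delta)\,m\,c_i(S_i)-n^2(\delta T+R/\eta)-\delta T-C'R
\ge m\,c_i(S_i)-\epsilon T-CR,
\]
with $C=C'+n^2/\eta$.

(b) Exp3, tuned for $N$ rounds, has external regret at most $\sqrt{2Nk\ln k}$
against adaptive opponents \citep[Theorem~3.1]{bc}. Following \citet{wo}, run one
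copy for each residue class of the rounds modulo $m$. By the Cauchy--Schwarz
inequality, the total regret is at most $\sqrt{2mkT\ln k}$. An action in round $t$
depends only on the player's randomness and on feedback from rounds
$t-m,t-2m,\dots$. Thus $a_t^{i,b}$ and $a_t$ agree outside coordinate $i$, and
$P_i^m$ equals the external regret.

If $G$ is acyclic, let each player run a single copy. The set of ancestors of $i$
excludes $i$ and is closed under taking in-neighbors. The feedback and actions of
these players are therefore unaffected by the play of $i$. Since $u_i$ depends only
on their actions and on $a_i$, policy regret again equals external regret.
\end{proof}

\section{Proofs of results from Section~\ref{sec:main}}

We begin with a dual form of the $\alpha$-exposure.

\begin{lemma}\label{lem:dual}
We have
\[
\psi_i(\mu,\alpha)=\max_{\lambda\in[0,1]}f_i(\mu,\lambda),\qquad\text{where}\quad
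f_i(\mu,\lambda)=\E_\mu\big[\min\{e_i,\lambda\}\big]-(1-\alpha)\lambda .
\]
In particular, $\psi_i$ is convex in $\mu$, and is $1$-Lipschitz both in $\alpha$
and in $\mu$ with the $\ell_1$ norm.
\end{lemma}

\begin{proof}
For every feasible $\nu$ and every $\lambda$,
\[
\sum_\prec\nu\,e_i\ \ge\ \sum_\prec\mu\min\{e_i,\lambda\}
-\sum_\prec(\mu-\nu)\min\{e_i,\lambda\}\ \ge\ f_i(\mu,\lambda).
\]
Let $\nu$ take mass from $\mu$ in increasing order of $e_i$ until it has mass
$\alpha$, and let $\lambda$ be the last value of $e_i$ used. Then $e_i\le\lambda$
wherever $\nu>0$, and $e_i\ge\lambda$ wherever $\nu<\mu$. Both inequalities are
therefore equalities.
\end{proof}

\subsection{The upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Constants in $O(\cdot)$ depend only on $n$ and $k$, and ties are broken by fixed
rules. Put
\[
D=2+k^n\lceil\log_2(T+1)\rceil,\qquad H=\lceil\sqrt T\rceil,\qquad
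\hat u_j=\lfloor Tu_j\rfloor/T .
\]
As $D=O(\sqrt T)$, we may assume $D<T$. Evaluating play with $\hat u_i$ in place of
$u_i$ changes the regret by at most $1$.

\emph{Profiles.} For a hierarchy $\prec$, define the profile $y^\prec$ one player at
a time, in the order $\prec$. Given the actions of the earlier players, $y^\prec_j$
maximizes the minimum of $\hat u_j$ over the actions of the later players. Let
$F_j(\prec)\ge0$ be this maximin value, and let
$v_j=\max_{a_j}\min_{a_{-j}}\hat u_j(a)$. Then
\begin{equation}\label{eq:F}
v_j\le F_j(\prec)\le\hat u_j(y^\prec).
\end{equation}
The later players can change $\hat u_j$ by at most $e_j(\prec)+1/T$. Hence every
profile $a$ that agrees with $y^\prec$ on the players before $j$ satisfies
\begin{equation}\label{eq:gain}
\hat u_j(a)\le F_j(\prec)+e_j(\prec)+1/T .
\end{equation}
The actions in $y^\prec$ of the players before $j$ do not depend on $\hat u_j$.

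\emph{Schedules.} Choose a sequence of hierarchies $\prec_1,\dots,\prec_T$ in which
each $\prec$ occupies one interval, of length within $1$ of $T\mu(\prec)$. For each
$i$, let $\prec^i_1,\dots,\prec^i_T$ be its rearrangement in nondecreasing order of
$e_i$. The empirical distribution $\hat\mu$ of the sequence satisfies
$\|\hat\mu-\mu\|_1\le n!/T$. By Lemma~\ref{lem:dual},
\begin{equation}\label{eq:sorted}
\sum_{t=1}^m e_i(\prec^i_t)=T\,\psi_i(\hat\mu,m/T)\le T\,\psi_i(\mu,m/T)+n!.
\end{equation}
Let $w_t$ be the all-$0$ profile if $t\equiv0\pmod H$, the all-$1$ profile if
$t\equiv1\pmod H$, and $y^{\prec_t}$ otherwise.

\emph{Dynamics.} In the first $D$ rounds, each player $j$ plays $0$, then $1$, and
then the binary encoding of $\hat u_j$. Call a player \emph{silent} if their first
two actions are equal. In the rounds $t>D$, play is as follows.
\begin{itemize}
\item If exactly one player $i$ is silent, each player $j$ who precedes $i$ in
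$\prec^i_t$ plays $y_j^{\prec^i_t}$. The remaining players play $0$.
\item If nobody is silent, the players follow $w_t$. If the first departure is made
by a single player $i$, who plays $b$, then in all later rounds the others play a
profile minimizing $\hat u_i(b,\cdot)$.
\end{itemize}
After any other history they play $0$. These dynamics are uncoupled and do not
depend on $m$.

\emph{Regret for $m>H$.} Fix $i$ and $b$. If $D<t\le m$, then $i$ is silent in the
counterfactual for round $t$, and~\eqref{eq:gain} gives
\[
\hat u_i(a_t^{i,b})\le F_i(\prec^i_t)+e_i(\prec^i_t)+1/T .
\]
If $t\ge m+D$, the deviation begins after the announcement and lasts for
$m-1\ge H$ rounds before round $t$. During those rounds the schedule prescribes
both $0$ and $1$, so $i$ departs from it. Therefore
$\hat u_i(a_t^{i,b})\le v_i\le F_i(\prec^i_t)$. At most $2D$ rounds fall under
neither case. By~\eqref{eq:sorted},
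\[
\sum_{t=1}^T\hat u_i(a_t^{i,b})\le\sum_{t=1}^TF_i(\prec^i_t)+T\,\psi_i(\mu,m/T)+O(\sqrt T).
\]
Without a deviation, $a_t=y^{\prec_t}$ in all but $O(\sqrt T)$ rounds, so
\eqref{eq:F} gives $\sum_t\hat u_i(a_t)\ge\sum_tF_i(\prec_t)-O(\sqrt T)$. The two sums
of $F_i$ are rearrangements of each other, and the bound follows.

\emph{Regret for $2\le m\le H$.} All but $O(\sqrt T)$ rounds $t$ satisfy $t\ge m+D$
and $w_{t-1}=w_t=y^{\prec_t}$. Consider the counterfactual for such a round. If $i$
departs from the schedule before round $t$, then
$\hat u_i(a_t^{i,b})\le v_i\le\hat u_i(a_t)$. Otherwise $b$ is the action prescribed
in round $t-1$, hence also in round $t$, and $a_t^{i,b}=a_t$. So
$P_i^m=O(\sqrt T)$, which suffices because $\psi_i\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By Carath\'eodory's theorem, we may assume that $\mu$ is supported on at most $n+1$
hierarchies without changing the vector $(\E_\mu[e_i])_i$. Give each of them a block
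of consecutive rounds, of length within $1$ of $T\mu(\prec)$. In the first round of a
block, everyone plays $0$. In each later round, player $j$ fixes the players before
$j$ at their previous actions, and maximizes the minimum of $u_j$ over the actions
of the players after $j$.

By induction, the player in position $p$ uses a constant action from round $p+1$ of
the block onward. From round $n+1$ onward, the profile is therefore $y^\prec$,
defined as above with $u$ in place of $\hat u$. Within the block, the actions of the
players before $i$ do not depend on anything that $i$ does. The unrounded versions
of~\eqref{eq:F} and~\eqref{eq:gain} show that $i$ gains at most $e_i(\prec)$ in each
round of the block after the first $n$. Summing over the blocks bounds the total
gain by $T\,\E_\mu[e_i]+(n+1)+n(n+1)$.
\end{proof}

\subsection{The lower bound}

The next lemma is the main construction. It does not depend on the influence
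profile.

\begin{lemma}\label{lem:tests}
Let $\epsilon\in(0,1)$ and $k\ge(3n^2/\epsilon)^{2n^2}$. There are a finitely
supported random vector of types $x=(x_1,\dots,x_n)$, actions $b_i=b_i(x_{-i})$, and a
test for each ordered pair $j\to i$ of distinct players, with the following
properties.
\begin{enumerate}[(i)]
\item The outcome of the test $j\to i$ depends only on $x_i$, $a_i$ and $a_j$.
\item For every $x$ in the support and every profile $a$, the passed tests form an
acyclic directed graph.
\item For every $i$, every value of $x_{-i}$ and every $a_{-i}$, the conditional
probability given $x_{-i}$ that all tests $j\to i$ pass at $(b_i,a_{-i})$ is at least
$1-\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Bertrand's postulate there is a prime $q$ with
$n^2/\epsilon\le q\le3n^2/\epsilon$. Let $\F$ be the field with $q$ elements.

\emph{Types.} Draw the following variables independently and uniformly: a token
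$\tau_j\in\F^n$ for each player $j$, and, for each ordered pair $(j,i)$ with $j\ne i$,
\[
\text{a slope }\rho_{ji}\in\F^n,\qquad\text{a point }s_{ji}\in\F\setminus\{0\},\qquad
\text{a key }\kappa_{ji}\in\F^n .
\]
Define the share $\sigma_{ji}=\tau_j+s_{ji}\rho_{ji}$ and the tag
$h_{ji}=\langle\kappa_{ji},\tau_j\rangle$. The type of player $i$ is
\[
x_i=\Big(\tau_i,\ (\rho_{i\ell})_{\ell\ne i},\
(s_{ji},\sigma_{ji},\kappa_{ji},h_{ji})_{j\ne i}\Big).
\]
Say that $i$ \emph{accepts $g\in\F^n$ for $j$} if $\langle\kappa_{ji},g\rangle=h_{ji}$.
The true token $\tau_j$ is always accepted.

\emph{Actions.} An action of player $i$ lists, for each $\ell\ne i$, a \emph{guess}
$g_{i\ell}\in\F^n$ and an \emph{offer} $(r_{i\ell},z_{i\ell})\in\F\times\F^n$. There are
$q^{(n-1)(2n+1)}\le k$ such lists. Any further actions in $\cA$ are treated as copies
of one fixed list.

\emph{Tests.} The test $j\to i$ passes if all of the following conditions hold.
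\begin{enumerate}[(T1)]
\item The offers of $i$ are correct: $z_{i\ell}=\tau_i+r_{i\ell}\rho_{i\ell}$ for all
$\ell\ne i$.
\item Player $j$ does not guess the token of $i$: $g_{ji}\ne\tau_i$.
\item We have $r_{ji}\ne s_{ji}$. Moreover, let $\hat\tau$ be the value at $0$ of the
affine map $\F\to\F^n$ through $(r_{ji},z_{ji})$ and $(s_{ji},\sigma_{ji})$. If $i$
accepts $\hat\tau$ for $j$, then $g_{ij}=\hat\tau$.
\item For each $\ell\notin\{i,j\}$, if $i$ accepts $g_{j\ell}$ for $\ell$, then
$g_{i\ell}=g_{j\ell}$.
\end{enumerate}
Property (i) is immediate.

\emph{Proof of (ii).} Suppose that the passed tests contain a directed cycle.
After relabeling, it is $1\to2\to\dots\to d\to1$ with $d\ge2$. By (T1) for $d\to1$,
the offers of player $1$ are correct. In the test $1\to2$, the two interpolation
points therefore lie on the map $s\mapsto\tau_1+s\rho_{12}$. Hence
$\hat\tau=\tau_1$, which is accepted, and (T3) gives $g_{21}=\tau_1$. Applying (T4)
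with $\ell=1$ to the tests $2\to3,\dots,(d-1)\to d$ gives $g_{d1}=\tau_1$. This
contradicts (T2) for $d\to1$.

\emph{Proof of (iii).} Let $b_i$ be the action with
\[
g_{i\ell}=\tau_\ell,\qquad(r_{i\ell},z_{i\ell})=(s_{i\ell},\sigma_{i\ell})
\qquad(\ell\ne i).
\]
These entries are part of $x_\ell$, so $b_i$ is a function of $x_{-i}$. It satisfies
(T1).

We need two facts about the conditional law given $x_{-i}$. First, the variables
$s_{ji}$ and $\kappa_{ji}$, for $j\ne i$, do not enter $x_{-i}$. They remain
independent and uniform. Second, $\tau_i$ enters $x_{-i}$ only through the shares
$\sigma_{i\ell}$ and the tags $h_{i\ell}$. The slope $\rho_{i\ell}$ enters $x_{-i}$
only through $\sigma_{i\ell}$, and $s_{i\ell}\ne0$. These shares are thus uniform and
independent of all the drawn variables other than the slopes
$(\rho_{i\ell})_{\ell\ne i}$. It follows that $\tau_i$ is conditionally uniform on
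the solutions of the $n-1$ equations
$\langle\kappa_{i\ell},\tau\rangle=h_{i\ell}$. This system is consistent and has $n$
unknowns, so it has at least $q$ solutions.

Fix $x_{-i}$, $a_{-i}$ and $j\ne i$. By the second fact, (T2) fails with probability
at most $1/q$. By the first, $r_{ji}=s_{ji}$ with probability at most $1/(q-1)$. When
$r_{ji}\ne s_{ji}$, the vector $\hat\tau$ is determined by $x_{-i}$, $a_j$ and $s_{ji}$,
and so is independent of $\kappa_{ji}$. Condition (T3) then fails only if
\[
\hat\tau\ne\tau_j\quad\text{and}\quad\langle\kappa_{ji},\hat\tau-\tau_j\rangle=0,
\]
which has probability at most $1/q$. Likewise, (T4) fails for a given $\ell$ only if
$g_{j\ell}\ne\tau_\ell$ and $\langle\kappa_{\ell i},g_{j\ell}-\tau_\ell\rangle=0$, which
has probability at most $1/q$. The test $j\to i$ thus fails with probability at most
$(n+1)/(q-1)$. A union bound over $j$ gives $(n^2-1)/(q-1)\le\epsilon$.
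\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix the dynamics. Put $\alpha=m/T$ and $\pi_i=\frac1T\sup_{u\in\cG(c,k)}P_i^m$.

\emph{The games.} Take the types and tests of Lemma~\ref{lem:tests}, and let
$B_i(x_i,a)$ be the set of players $j$ for which the test $j\to i$ fails. For
$\lambda\in[0,1]^n$, define
\[
u_i(a)=1-\min\big\{\lambda_i,\ c_i(B_i(x_i,a))\big\}.
\]
By property (i), changing the actions of a set $L$ that excludes $i$ can change
$B_i$ only within $L$. If $B$ and $B'$ differ only within $L$, then
$c_i(B')\le c_i(B\cup L)\le c_i(B)+c_i(L)$, and symmetrically. Hence the game belongs
to $\cG(c,k)$ for every $x$. Draw $x$ independently of the seed $\omega$.

\emph{Actual play.} By property (ii), for each $x$ and $a$ we can fix a hierarchy
$\prec_{x,a}$ in which $j$ precedes $i$ whenever the test $j\to i$ passes. Then
$L_i(\prec_{x,a})\subseteq B_i(x_i,a)$ for every $i$. Let $\mu^\lambda$ be the law of
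$\prec_{x,a_t}$ when $t$ is uniform on $\{1,\dots,T\}$. For every $i$,
\begin{equation}\label{eq:actual}
\frac1T\sum_{t=1}^T\E\,u_i(a_t)\le1-\E_{\mu^\lambda}\big[\min\{e_i,\lambda_i\}\big].
\end{equation}

\emph{Counterfactual play.} Consider the fixed action $b_i=b_i(x_{-i})$. For $t\le m$,
the deviation begins in round $1$. The actions of the other players are then
functions of $u_{-i}$, $b_i$ and $\omega$, and hence of $x_{-i}$ and $\omega$.
Conditioning on these variables and applying property (iii), we find that $B_i$ is
empty with probability at least $1-\epsilon$. So $\E\,u_i(a_t^{i,b_i})\ge1-\epsilon$.
For $t>m$ we use $u_i\ge1-\lambda_i$. Therefore
\begin{equation}\label{eq:counter}
\frac1T\sum_{t=1}^T\E\,u_i(a_t^{i,b_i})\ge1-\epsilon-(1-\alpha)\lambda_i .
\end{equation}
In each realized game, $b_i$ is one of the comparators in the definition of $P_i^m$.
Subtracting~\eqref{eq:actual} from~\eqref{eq:counter} gives
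\begin{equation}\label{eq:lambda}
\pi_i+\epsilon\ge f_i(\mu^\lambda,\lambda_i)\qquad
\text{for every $i$ and every $\lambda\in[0,1]^n$}.
\end{equation}

\emph{Removing the dependence on $\lambda$.} We use the minimax theorem: for a
continuous function on a product of compact convex sets that is concave in the
maximized variable and convex in the minimized one, the maximum and minimum commute
\citep{sion}. Fix a probability vector $\beta$ on the players. The function
$\sum_i\beta_if_i(\mu,\lambda_i)$ is affine in $\mu$ and concave in $\lambda$. By
\eqref{eq:lambda} and Lemma~\ref{lem:dual},
\[
\sum_i\beta_i\pi_i+\epsilon\ \ge\ \max_\lambda\min_\mu\sum_i\beta_if_i(\mu,\lambda_i)
\ =\ \min_\mu\sum_i\beta_i\psi_i(\mu,\alpha).
\]
Thus $\max_\beta\min_\mu\sum_i\beta_i(\psi_i(\mu,\alpha)-\pi_i)\le\epsilon$. This
expression is linear in $\beta$ and convex in $\mu$. A second application of the
minimax theorem gives one $\mu$ such that $\psi_i(\mu,\alpha)\le\pi_i+\epsilon$ for all
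$i$. This proves (b).

The formula for $V_\alpha(c)$ follows from (a), (b) and the continuity of $\psi_i$ in
$\alpha$.
\end{proof}

\subsection{Evaluating the formula}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
By monotonicity and subadditivity, $e_i(\prec)=0$ exactly when all in-neighbors of
$i$ precede $i$. The players with zero exposure under a hierarchy therefore form an
acyclic set. Conversely, all members of an acyclic set have zero exposure if they
are placed last, in a topological order. Hence
\[
\max_\mu\min_i\mu(e_i=0)=\theta(G).
\]
Since $\psi_i(\mu,\alpha)=0$ exactly when $\mu(e_i=0)\ge\alpha$, the first claim
follows.

In graphical games the exposures lie in $\{0,1\}$, so
$\psi_i(\mu,\alpha)=(\alpha-\mu(e_i=0))^+$ and $V_\alpha=(\alpha-\theta(G))^+$.
Unrestricted games are graphical games on the complete directed graph, whose acyclic
sets have at most one member. Thus $\theta=1/n$.

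In Lipschitz games, $\max_i\psi_i(\mu,\alpha)$ is convex in $\mu$ and invariant under
relabeling the players. The uniform distribution therefore minimizes it. Under that
distribution $|L_i|$ is uniform on $\{0,\dots,n-1\}$, and the quantile function of
$e_i$ equals $\min\{1,\gamma\lfloor np\rfloor\}$ for almost every $p$.
\end{proof}

\subsection{Lipschitz games with few actions}

\begin{proof}[Proof of Proposition~\ref{prop:hedge}]
Fix $i$, $b$ and a complete epoch of $T_0$ rounds. Because of the restarts, earlier
epochs have no effect on it. With step size $\eta=\sqrt{8\ln k/T_0}$, the external
regret in the epoch is at most $\sqrt{T_0\ln k/2}$ \citep[Theorem~2.2]{cl}.

Let $Q$ be the law of the profiles in the epoch. Let $Q'$ be their law when $i$ draws
actions by the same rule, but the other players update as though $i$ had played $b$.
Under $Q'$, the actions of the other players have their counterfactual law.

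Given a history of $t-1$ rounds, the log-weights of a player $j\ne i$ in the two
processes differ by at most $\eta\gamma(t-1)$ at each action. If $p'\propto pe^{\phi}$
and $|\phi|\le\xi$, Hoeffding's lemma gives
$\mathrm{KL}(p\,\|\,p')=\ln\E_pe^{\phi}-\E_p\phi\le\xi^2/2$. By the chain rule,
\[
\mathrm{KL}(Q\,\|\,Q')\le n\sum_{t=1}^{T_0}\frac{\eta^2\gamma^2(t-1)^2}{2}
\le\frac43\,n\gamma^2T_0^2\ln k .
\]
By Pinsker's inequality, the total variation distance is at most
$\gamma T_0\sqrt{n\ln k}$. This bounds the difference, in each round, between the
expected utility of $b$ against the counterfactual play and against the actual play.
The policy regret per round of the epoch is therefore at most
\[
\sqrt{\frac{\ln k}{2T_0}}+\gamma T_0\sqrt{n\ln k}\le3(\gamma\sqrt n)^{1/3}\sqrt{\ln k},
\]
where we used $(\gamma\sqrt n)^{-2/3}\le T_0\le2(\gamma\sqrt n)^{-2/3}$. An incomplete
last epoch contributes at most $T_0$.
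\end{proof}

\section{Simple example with two actions}\label{sec:example}

For two players, the location of the threshold does not depend on having large
action sets.

\begin{proposition}
Let $n=k=2$ and $s=m/T-1/2>0$. There are three games such that, for all uncoupled
dynamics, some player has $P_i^m\ge s^2T/5$ in one of them.
\end{proposition}

\begin{proof}
Let $(u_1,u_2)$ be the following game of Chicken.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
Player 1\textbackslash Player 2 & \textbf{0} & \textbf{1}\\\hline
\textbf{0} & $(s,s)$ & $(s,1)$\\\hline
\textbf{1} & $(1,s)$ & $(0,0)$\\\hline
\end{tabular}
\end{center}
The other two games are $(1-u_2,u_2)$ and $(u_1,1-u_1)$. Suppose that both players have
$m$-memory policy regret at most $R$ in all three games. Let $N$ be the expected number
of the first $m$ rounds in which player $2$, with utility $u_2$, plays $1$ against an
opponent who always plays $1$. Since the dynamics are uncoupled, $N$ is the same in
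the games $(u_1,u_2)$ and $(1-u_2,u_2)$.

In $(1-u_2,u_2)$, action $0$ gives player $2$ a total of $sT$. So player $2$ receives at
least $sT-R$, and player $1$ at most $(1-s)T+R$. The benchmark of player $1$ for action
$1$ is at least $(1-s)T+sN$. Hence $N\le2R/s$.

In $(u_1,u_2)$, the benchmark of player $1$ for action $1$ is at least $m-N$. So player
$1$ receives at least $m-2R/s-R$, and by the same argument so does player $2$. The two
utilities sum to at most $1+s$ in every round. Thus
\[
R\,(1+2/s)\ge m-(1+s)T/2=sT/2 .
\]
As $s\le1/2$, we obtain $R\ge s^2T/(4+2s)\ge s^2T/5$.
\end{proof}

\end{document}
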